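# A Short Proof of the Worst-Case Variance of the Balanced Design for Time Series Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The balanced design of Ni, Bojinov and Zhao applies complete randomization to the periods of a time series experiment. Their main theorem concerns an odd number $T$ of periods, one period of carryover, and outcomes in $[0,B]$. It states that the worst-case variance of the Horvitz-Thompson estimator is $4(T-2)B^2/((T-1)(T-3))$, and that a step function attains it. We give a short, elementary proof for every odd $T\ge5$. It replaces the original sequence of rearrangements by one inequality between two adjacent periods, and it identifies all maximizers when $T\ge7$. We also give short proofs of their variance decomposition, their 2-approximation guarantee and their central limit theorem.

## 1 Introduction

In a time series experiment, one unit, such as a city on a ride-hailing platform, is switched at random between treatment and control [2, 3]. Each period yields a single observation, and carryover makes the observation after a switch unusable for comparing the two policies. The choice of randomization therefore matters a great deal. Ni, Bojinov and Zhao [8] proposed a balanced design and found its worst-case variance exactly [8, Theorem 2]. Both of their performance guarantees, against the minimax design and against the Bernoulli design of [3], rest on this theorem.

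Their proof first assembles the variance from a treatment variance, a control variance and a covariance, and reduces to outcomes in $\{0,B\}$. It then rearranges each outcome sequence into an interval, shows that the two intervals can be made equal, and optimizes their common length.

In this work, we bound the variance directly, without rearranging or optimizing. Written in treatment signs, the estimator has a linear part and a quadratic part, and two moments determine the variance of both. We then show that every jump in the sum of the two potential outcomes costs a proportional amount in an upper bound for the variance. Adding these costs around the cycle of periods gives the sharp constant. The whole proof is in Appendices A.1 and A.2, and uses only convexity and the Cauchy-Schwarz inequality. The other two appendices treat companion results and are not needed for it.

## 2 Setups and notations

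### 2.1 The assignment path and the potential outcomes

We use the model of [8]. There are $T$ periods, and $W_t\in\{0,1\}$ indicates treatment in period $t$. The potential outcomes $\mathbb Y=\{Y_t(\boldsymbol w_{1:T})\}$ are fixed numbers, and the experimenter observes $Y_t=Y_t(\boldsymbol W_{1:T})$. Throughout, $T\ge5$ is odd and $n=T-1$. Sums over $t$ run from $2$ to $T$.

### 2.2 Temporal interference

**Assumption 1** (Limited carryover effects). *The outcome $Y_t(\boldsymbol w_{1:T})$ is a function of $(w_{t-1},w_t)$ alone.*

We write $Y_t(\mathbf 1)$ and $Y_t(\mathbf 0)$ for its values at $(1,1)$ and $(0,0)$.

### 2.3 The causal effect

Put

$$s_t=Y_t(\mathbf 1)+Y_t(\mathbf 0),\qquad d_t=Y_t(\mathbf 1)-Y_t(\mathbf 0).$$

The estimand is the time-averaged total treatment effect $\tau=\frac1n\sum_t d_t$.

## 3 Problem formulation

A design $\eta$ is a distribution of $\boldsymbol W_{1:T}$ under which the probabilities in (1) are positive. The Horvitz-Thompson estimator [6],

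$$\widehat\tau=\frac1n\sum_t Y_tZ_t,\qquad Z_t=\frac{\mathbb 1\{\boldsymbol W_{t-1:t}=\mathbf 1\}}{\Pr(\boldsymbol W_{t-1:t}=\mathbf 1)}-\frac{\mathbb 1\{\boldsymbol W_{t-1:t}=\mathbf 0\}}{\Pr(\boldsymbol W_{t-1:t}=\mathbf 0)},\tag{1}$$

is unbiased for $\tau$. Designs are compared over the following class of outcomes.

**Assumption 2** (Bounded potential outcomes). *All potential outcomes lie in $[0,B]$, for a constant $B>0$.*

The worst-case variance $\overline{\mathrm{Var}}_\eta(\widehat\tau)$ is the maximum of $\mathrm{Var}_\eta(\widehat\tau\mid\mathbb Y)$ over all $\mathbb Y$ satisfying Assumptions 1 and 2.

## 4 The design of time series experiments

### 4.1 A balanced design

The balanced design $\eta^\dagger$ of [8] treats a uniformly random half of the periods $1,\dots,n$ and sets $W_T=W_1$. For $T=3$ the probabilities in (1) would vanish, so the condition $T\ge5$ loses nothing.

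As in [8], we arrange the periods $2,\dots,T$ in a cycle, so that the index $T+1$ means $2$. A bar over a sequence denotes its average on this cycle. Define

$$v_t=s_t+s_{t+1}-2\bar s,\qquad D=\sum_t d_t,\qquad D_0=\sum_t d_t^2,\qquad D_1=\sum_t d_td_{t+1}.$$

For comparison with [8], let $S(y)=\frac1{n-1}\sum_t\big(\frac{y_t+y_{t+1}}2-\bar y\big)^2$, and put $S^{\mathrm t}=S(Y(\mathbf 1))$, $S^{\mathrm c}=S(Y(\mathbf 0))$ and $S^\tau=S(d)$.

**Theorem 1.** *Under Assumption 1,*

$$\mathrm{Var}_{\eta^\dagger}(\widehat\tau\mid\mathbb Y)=\frac{n-1}{n(n-2)^2}\Big(\sum_t v_t^2+q\Big),\qquad q=\frac{(n-4)D_0-2D_1+\frac{2D^2}{n-1}}{n-3}.\tag{2}$$

*Equivalently,*

$$\begin{aligned}\mathrm{Var}_{\eta^\dagger}(\widehat\tau\mid\mathbb Y)={}&\frac{8(n-1)^2}{n(n-2)^2}(S^{\mathrm t}+S^{\mathrm c})-\frac{(4n-6)(n-1)}{n(n-2)(n-3)}S^\tau\\&+\frac{D_0}{n(n-3)}-\frac{D_1}{n(n-2)(n-3)}.\end{aligned}\tag{3}$$

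The proof is in Appendix A.1. Formula (3) is [8, Theorem 1], but only (2) is used below. The separation of the error into uncorrelated parts driven by $s$ and by $d$ has appeared before: Hu [7, Proposition 1] gives it for renewal designs in continuous time.

### 4.2 Performance analysis

The following is the main theorem of [8], together with a description of all maximizers.

**Theorem 2.** *For every odd $T\ge5$,*

$$\overline{\mathrm{Var}}_{\eta^\dagger}(\widehat\tau)=\frac{4(T-2)}{(T-1)(T-3)}B^2,\tag{4}$$

*and this value is attained by*

$$Y_t(\mathbf 1)=Y_t(\mathbf 0)=\begin{cases}B,&2\le t\le\frac{T+1}2,\\0,&t>\frac{T+1}2.\end{cases}\tag{5}$$

*If $T\ge7$, the maximizing sequences $(Y_t(\mathbf 1),Y_t(\mathbf 0))_{t=2}^T$ are exactly the cyclic shifts of (5).*

Appendix A.2 contains the proof, whose idea is as follows. Take $B=1$. By convexity, as in [8], the outcomes may be assumed binary, so the range $R=\max s-\min s$ is at most $2$. We center $s$ at its midrange, as in the usual proof of Popoviciu's variance inequality. Each pair of adjacent periods then contributes at most $R+2-2|s_t-s_{t+1}|$ to a bound for the bracket in (2). A cyclic sequence crosses its range twice, so the total is at most $n(R+2)-4R\le4(n-2)$.

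The value (4) is asymptotically one quarter of $(16T-56)B^2/(T-1)^2$, which [8] quotes from [3] as the worst-case variance of the optimal Bernoulli design. A comparison with all designs needs a lower bound.

**Theorem 3.** *Every design $\eta$ satisfies*

$$\overline{\mathrm{Var}}_\eta(\widehat\tau)\ge\begin{cases}\dfrac{2}{T-3}B^2,&T\equiv1\pmod4,\\[2mm]\dfrac{2(T+1)}{(T-1)^2}B^2,&T\equiv3\pmod4.\end{cases}$$

**Proposition 4.** *For every odd $T\ge5$ and every design $\eta$, we have $\overline{\mathrm{Var}}_{\eta^\dagger}(\widehat\tau)\le2\,\overline{\mathrm{Var}}_\eta(\widehat\tau)$. If $T\equiv1\pmod 4$, the factor $2$ improves to $2(T-2)/(T-1)$.*

Both are proved in Appendix A.3, with the random adversary of [8]. A one-line observation replaces [8, Lemma 9] and removes its hypothesis that the design is symmetric.

The constants $2/(T-3)$ and $2(T-2)/(T-1)$ are stated in [8] without a congruence condition. The argument there selects exactly half of $(T-1)/2$ pairs, which requires $T\equiv1\pmod4$. We do not prove these two constants for $T\equiv3\pmod4$ either: there our lower bound is smaller by the factor $1-4/(T-1)^2$. Theorem 2 is not affected.

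## 5 Inference and testing

The sign representation also gives the central limit theorem [8, Theorem 6] under its original assumptions.

**Assumption 3** (Non-negligible variance). *$\mathrm{Var}_{\eta^\dagger}(\widehat\tau\mid\mathbb Y)=\Omega(1/T)$.*

**Theorem 5.** *Under Assumptions 1–3 and the balanced design, as $T\to\infty$,*

$$\frac{\widehat\tau-\tau}{\sqrt{\mathrm{Var}_{\eta^\dagger}(\widehat\tau\mid\mathbb Y)}}\xrightarrow{D}\mathcal N(0,1).$$

The proof in [8] uses the multivariate exchangeable pairs of [9]. He and Tchetgen Tchetgen [5] treat more general statistics under complete randomization, also by Stein's method. In Appendix A.4 we instead couple the design to independent signs, following Hájek [4], and cut the sum into blocks, following Bernstein [1]. Lindeberg's theorem then suffices.

## 6 Concluding remarks

The worst-case variance of the balanced design follows from two moments of the treatment signs and one inequality between adjacent periods. The proof also explains the finite-sample constant. In the bound $4n-8$ for the bracket in (2), the term $8$ is the cost of the two jumps that a step function makes on a cycle. We have not determined the exact minimax variance over all designs.

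## A Proof of main results

### A.1 Proof of Theorem 1

Let $x_t=2W_t-1$. Then $x_1=x_T$, and $x=(x_2,\dots,x_T)$ is uniform among the sign vectors with sum zero. Let $\mu_j$ be the mean of a product of $j$ distinct coordinates of $x$. Multiply $\sum_tx_t=0$ by $x_2$, and separately by $x_2x_3x_4$, and take expectations. This gives $1+(n-1)\mu_2=0$ and $3\mu_2+(n-3)\mu_4=0$, so

$$\mu_2=-\frac1{n-1},\qquad\mu_4=\frac3{(n-1)(n-3)}.$$

The two indicators in (1) are $(1+x_{t-1})(1+x_t)/4$ and $(1-x_{t-1})(1-x_t)/4$. Each has mean $(1+\mu_2)/4$. Expanding them, and using $\sum_tx_t=0$ to center the linear coefficients, we get

$$\widehat\tau=\frac{n-1}{n(n-2)}(D+L+Q),\qquad L=\sum_tv_tx_t,\qquad Q=\sum_td_tx_{t-1}x_t.\tag{6}$$

The map $x\mapsto-x$ preserves the design, negates $L$ and fixes $Q$. Hence $L$ and $Q$ are uncorrelated. Since $\sum_tv_t=0$,

$$\mathrm{Var}\,L=(1-\mu_2)\sum_tv_t^2=\frac n{n-1}\sum_tv_t^2.$$

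Two edges $\{t-1,t\}$ of the cycle are equal, share one period, or are disjoint. The mean of the product of their four signs is then $1$, $\mu_2$ or $\mu_4$, respectively. Therefore

$$\mathrm{Var}\,Q=D_0+2\mu_2D_1+\mu_4(D^2-D_0-2D_1)-\mu_2^2D^2=\frac n{n-1}\,q.$$

Adding the two variances in (6) proves (2).

It remains to translate (2) into (3). The parallelogram law and the expansion of $S(d)$ give

$$\sum_tv_t^2=4(n-1)(2S^{\mathrm t}+2S^{\mathrm c}-S^\tau),\qquad D^2=\frac n2(D_0+D_1)-n(n-1)S^\tau.$$

By the second identity,

$$q=\frac{(n-2)^2D_0-(n-2)D_1}{(n-1)(n-3)}-\frac{2n}{n-3}S^\tau.$$

Substitute into (2) and use $4(n-1)(n-3)+2n=(n-2)(4n-6)$. □

### A.2 Proof of Theorem 2

By scaling, take $B=1$. By (2), we must show that the maximum of $F=\sum_tv_t^2+q$ is $4(n-2)$.

*Attainment.* For the outcomes (5), $d=0$ and $\bar s=1$. Thus $v_t=0$ at the two jumps and $v_t=\pm2$ elsewhere, so $F=4(n-2)$.

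*Upper bound.* By Cauchy-Schwarz,

$$2D_0+2D_1=\sum_t(d_t+d_{t+1})^2\ge\frac{4D^2}n\ge\frac{2D^2}{n-1}.$$

Since $n\ge4$, it follows that

$$q\le\frac{n-2}{n-3}D_0\le2D_0.\tag{7}$$

The estimator is linear in the outcomes, so its variance is convex in them. We may therefore assume that all outcomes are $0$ or $1$. Then $s_t\in\{0,1,2\}$ and $d_t^2=\mathbb 1\{s_t=1\}$. Put $M=\max_ts_t$, $m=\min_ts_t$ and $R=M-m\in\{0,1,2\}$. We claim that for every $t$,

$$(s_t+s_{t+1}-M-m)^2+d_t^2+d_{t+1}^2\le R+2-2|s_t-s_{t+1}|.\tag{8}$$

Because $s_t,s_{t+1}\in[m,M]$, we have $|s_t+s_{t+1}-M-m|\le R-|s_t-s_{t+1}|$. There are four cases.

- If $|s_t-s_{t+1}|=2$, then $R=2$ and both sides of (8) are $0$.
- If $|s_t-s_{t+1}|=1$, then $R\in\{1,2\}$ and the left side is at most $(R-1)^2+1=R$.
- If $s_t=s_{t+1}\ne1$, the left side is at most $R^2\le R+2$.
- If $s_t=s_{t+1}=1$, then $1-m$ and $M-1$ lie in $\{0,1\}$ and sum to $R$. The left side is their squared difference plus $2$, which is at most $R+2$.

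A sum of squared deviations is smallest about the mean, so replacing $2\bar s$ by $M+m$ cannot decrease $\sum_tv_t^2$. Also $\sum_t|s_t-s_{t+1}|\ge2R$, because $s$ travels from $m$ to $M$ and back around the cycle. With (7) and (8), these facts give

$$\begin{aligned}F&\le\sum_t\Big[(s_t+s_{t+1}-M-m)^2+d_t^2+d_{t+1}^2\Big]\\&\le n(R+2)-4R=2n+(n-4)R\le4(n-2).\end{aligned}\tag{9}$$

This proves (4).

*The maximizers.* Let $n\ge6$, and first consider binary outcomes. Equality in (7) forces $d=0$, so $s_t\in\{0,2\}$. Equality in (9) forces $R=2$, exactly two jumps, and $2\bar s=M+m=2$. These conditions describe the cyclic shifts of (5).

Now suppose that a maximizer has a fractional coordinate. It is an average, with positive weights, of all vertices of the smallest face of $[0,1]^{2n}$ that contains it. By convexity, all these vertices are maximizers. Two of them differ in a single coordinate, so they cannot both have $d=0$, a contradiction. □

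### A.3 Proof of Theorem 3 and Proposition 4

Let $k=n/2$ and $G_j=Z_{2j}+Z_{2j+1}$ for $1\le j\le k$. Under any design, $\mathbb E|Z_t|=2$. Each of $Z_{2j}$ and $Z_{2j+1}$ is either zero or has the sign of $2W_{2j}-1$. Hence $\mathbb E|G_j|=4$, and so $\mathbb EG_j^2\ge16$.

For $A\subseteq\{1,\dots,k\}$, set the outcomes in periods $2j$ and $2j+1$ to $B$ if $j\in A$, and to $0$ otherwise. Then $\tau=0$ and $\widehat\tau=\frac B{2k}\sum_{j\in A}G_j$. The average of $(\sum_{j\in A}G_j)^2$ over all sets $A$ of size $r=\lfloor k/2\rfloor$ is

$$\frac{r(k-r)}{k(k-1)}\sum_jG_j^2+\frac{r(r-1)}{k(k-1)}\Big(\sum_jG_j\Big)^2.$$

Drop the second term and take expectations. Since the worst case is at least the average over $A$,

$$\overline{\mathrm{Var}}_\eta(\widehat\tau)\ge\frac{4r(k-r)}{k^2(k-1)}B^2.$$

This equals $B^2/(k-1)$ for even $k$ and $(k+1)B^2/k^2$ for odd $k$, which is Theorem 3.

The value (4) equals $(2k-1)B^2/(k(k-1))$. Its ratio to the lower bound is $(2k-1)/k=2(T-2)/(T-1)$ for even $k$, and $k(2k-1)/(k^2-1)<2$ for odd $k\ge3$. □

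### A.4 Proof of Theorem 5

Let $H(x)=L+Q$ as in (6), and let $\sigma^2=\mathrm{Var}\,H(x)$. The standardized estimator is $(H(x)-\mathbb EH(x))/\sigma$. Assumption 3 gives $\sigma^2=\Omega(n)$, and Assumption 2 gives $|v_t|\le4B$ and $|d_t|\le B$.

*Coupling.* Let $\xi_2,\dots,\xi_T$ be independent fair signs, let $\xi_1=\xi_T$, and let $N=\sum_t\xi_t$, an even number. Obtain $x$ by flipping $|N|/2$ uniformly chosen coordinates among those with the majority sign. The pairs $(\xi_t,x_t)_{t=2}^T$ are exchangeable and $\sum_tx_t=0$, so $x$ has the law of the balanced design. Moreover,

$$\Pr(x_t\ne\xi_t)=\frac{\mathbb E|N|}{2n}\le\frac1{2\sqrt n}.$$

Thus $\delta_i=x_i-\xi_i$ and $\Delta_{i,j}=x_ix_j-\xi_i\xi_j$ have second moments $O(n^{-1/2})$. Exchangeability and $\sum_tv_t=0$ give

$$\mathbb E\Big(\sum_tv_t\delta_t\Big)^2=\big(\mathbb E\delta_2^2-\mathbb E[\delta_2\delta_3]\big)\sum_tv_t^2=O(n^{1/2}).$$

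Let $\gamma=\mathbb E[\Delta_{2,3}\Delta_{4,5}]$. Summing over ordered pairs in $\{2,\dots,T\}$, we have $\sum_{i\ne j}\Delta_{i,j}=-N^2$. Multiply by $\Delta_{2,3}$ and take expectations. Only $O(n)$ pairs meet $\{2,3\}$, and $\mathbb EN^4\le3n^2$, so Cauchy-Schwarz gives

$$(n-2)(n-3)\gamma=-\mathbb E[N^2\Delta_{2,3}]+O(n^{1/2})=O(n^{3/4}).$$

It follows that

$$\mathbb E\Big(\sum_td_t\Delta_{t-1,t}\Big)^2\le B^2\big(3n\,\mathbb E\Delta_{2,3}^2+n^2|\gamma|\big)=O(n^{3/4}).$$

Together, the two bounds give $\mathbb E(H(x)-H(\xi))^2=O(n^{3/4})$.

*Blocking.* Cut $2,\dots,T$ into $O(n^{3/4})$ intervals of length at most $\lceil n^{1/4}\rceil$. Obtain $H'$ from $H(\xi)$ by deleting $d_t\xi_{t-1}\xi_t$ whenever $t$ begins an interval. The deleted terms are bounded and orthogonal, so $\mathbb E(H(\xi)-H')^2=O(n^{3/4})$. Since $\mathbb EH'=0$ and centering does not increase a second moment,

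$$\mathbb E\big(H(x)-\mathbb EH(x)-H'\big)^2=O(n^{3/4})=o(\sigma^2).\tag{10}$$

In particular, $\mathrm{Var}(H'/\sigma)\to1$. Now $H'/\sigma$ is a sum of independent centered variables, one for each interval, and these are uniformly $O(n^{-1/4})$. By Lindeberg's theorem, such a sum converges in distribution to $\mathcal N(0,1)$. By (10), so does the standardized estimator. □
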